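# On Generation with Real Parameters in Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kleinberg and Mullainathan (2024) proved that every countable class of languages can be generated in the limit. In the metric setting of Li, Raman and Tewari (2026), natural classes have real parameters and are uncountable. We prove the corresponding theorem for such classes. One randomized generator works for all sets definable in a given o-minimal structure with countably many primitives. This covers all semialgebraic sets, and the ranges of standard neural networks with arbitrary real weights. If the examples are more than $\varepsilon_a$ apart, the outputs are more than $\varepsilon_a/2$ from every example, and almost surely all but finitely many lie exactly in the target. The probability of any error after round $t$ is $O(t^{-1/k})$, where $k$ is the unknown dimension of the target. The ratio $1/2$ and the exponent $1/k$ are optimal, and no deterministic generator succeeds at any ratio. O-minimality is also necessary: continuous primitives that violate it admit no positive ratio.

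## 1 Introduction

In generation in the limit (Kleinberg and Mullainathan, 2024), an adversary presents members of an unknown set, and a generator must eventually produce only new members of that set. The basic theorem says that this is possible for every countable class. For strings, countability is a mild assumption, since any family described by grammars or programs satisfies it.

Li, Raman and Tewari (2026) moved the problem to metric spaces in order to model images, molecules and functions. An output counts as new if it is more than $\varepsilon_g$ from the examples, and the adversary has its own scale $\varepsilon_a$. They showed that countable classes remain generatable, and gave a closure criterion for uniform and non-uniform generation.

In a continuous space, however, countability excludes almost every model in use. The range of a fixed neural architecture already varies over uncountably many sets as the weights vary. The closure criterion does not reach rich classes of this kind either. The unbounded semialgebraic sets containing a finite sample have no other point in common, so no new output is ever certain to be valid. Does generation remain possible in general once hypotheses have real parameters, and how novel can it be?

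We show that it does, and that the generator can be exactly half as novel as the data. Our model differs from the formal definition of Li et al. (2026) in two ways. The generator may toss coins, and the adversary's examples must themselves be new at scale $\varepsilon_a$, as in their informal description of the game. We prove that neither change can be omitted.

### 1.1 Main Contributions

- We characterize generation from real-parameter families in $\mathbb R^d$, $d\ge2$. The unbounded sets definable from countably many continuous primitives are generatable if and only if the primitives generate an o-minimal structure and $\varepsilon_g\le\varepsilon_a/2$ (Theorem 3.1).

- We construct one generator that is not told the form, parameters or dimension $k$ of the target, or either scale. Its probability of ever erring after round $t$ is $O(t^{-1/k})$. It also works in function spaces and modulo symmetries (Theorem 3.2).

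- We derive this from an interpolation theorem. Each of any $t$ points can be joined to another by a connected set, so that every $k$-dimensional definable set containing the points contains all but $O(t^{1-1/k})$ of these connections (Theorem 3.3).

- We prove matching impossibility results for the ratio, for structures that are not o-minimal, for deterministic generators, and for the rate (Section 4).

Straight-line interpolation is of no use here, because the target may be a curved set of measure zero. We instead sample candidate targets and slide each example along their boundaries until it stops. There are few stopping points, so many examples meet. Each path depends on at most $k$ of the candidates, so a further candidate is likely to contain it. A minimax and compactness argument then gives connections that work for all targets at once.

### 1.2 Related Work

**Generation from Uncountable Classes.** Li, Raman and Tewari (2025) introduced the closure dimension. Hanneke et al. (2025) and Bai, Panigrahi and Zhang (2026) studied unions of generatable classes. Li, Han, Jiang and Gao (2026) characterized deterministic generation in the limit by finite witnesses, and Kleinberg and Wei (2026) studied breadth for strings embedded in space. All of these use a countable domain. The closest work is Li, Raman and Tewari (2026), cited here as Li et al. (2026). The metric model and its two scales are theirs, and they ask about structural assumptions and about symmetries.

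**Low Crossing Numbers.** Theorem 3.3 descends from the spanning trees of Chazelle and Welzl (1989), and we use their packing idea. Their theorem for general set systems counts edges whose endpoints a set separates, which says nothing about a set containing every point. Planar versions with curves appear in Kaplan, Matoušek and Sharir (2012) and Suk and Zhou (2026). For semialgebraic sets, Tidor and Yu (2024) give partitions into connected cells with the optimal exponent in the ambient dimension. For o-minimal families in $\mathbb R^d$, cell decompositions have exponent $2$ when $d=2$ (Chernikov, Galvin and Starchenko, 2020) and at most $2d-2$ for larger $d$ (Anderson, 2021). We obtain the exact intrinsic exponent without decomposing an arrangement. Our count of stopping points parallels Basu's (2010) count of components, and our leave-one-out step is the sampling argument of Clarkson and Shor (1989) and Gärtner and Welzl (2001).

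**Other Related Work.** Producing data by interpolation is the idea behind SMOTE (Chawla et al., 2002). Hanneke et al. (2018) avoid invalid outputs by querying a validity oracle, which we do not have. Corollary 3.4 is related to representative generation (Peale, Raman and Reingold, 2025).

## 2 Preliminaries

### 2.1 Example Space and Hypothesis Class

Let $(\mathcal X,\rho)$ be a metric space. We identify a hypothesis with its support $K\subseteq\mathcal X$. Write $\rho(y,A)=\inf_{x\in A}\rho(y,x)$ and $B(A,\varepsilon)=\{y:\rho(y,A)\le\varepsilon\}$. In $\mathbb R^d$ we use the Euclidean metric. There, the standing UUS assumption of Li et al. (2026) says exactly that all supports are unbounded.

**Definition 2.1 (Definable Sets).** Let $\Sigma$ be a countable collection of subsets of Euclidean spaces, called *primitives*, and let $\mathbb R_\Sigma=(\mathbb R,+,\cdot,<,\Sigma)$. A set is *definable* if it is described by a first-order formula of $\mathbb R_\Sigma$ with arbitrary real parameters. The structure is *o-minimal* if every definable subset of $\mathbb R$ is a finite union of points and intervals.

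The empty $\Sigma$ gives the semialgebraic sets, and this structure is o-minimal. It remains so when the graph of $\exp$ is added (Wilkie, 1996).

**Definition 2.2 (Complexity).** A collection of subsets of $\mathbb R^d$ is *uniform* if its members are fibers $A_\theta$ of a single definable set $A\subseteq\mathbb R^{p}\times\mathbb R^d$. There are countably many parameter-free formulas, so we can fix uniform collections $\mathcal F_1\subseteq\mathcal F_2\subseteq\cdots$ such that every uniform collection lies in one of them. The *complexity* $\operatorname{cx}(K)$ is the least $n$ with $K\in\mathcal F_n$.

The complexity of a set is thus bounded in terms of its formula, whatever the values of its parameters. The next definition carries these notions to other metric spaces.

**Definition 2.3 (Tame Sets).** Let $\mathbb R_\Sigma$ be o-minimal. A *tame parametrization* of $\mathcal X$ is a sequence of continuous maps $\Phi_j:\mathbb R^{p_j}\to\mathcal X$ such that every set $\{(u,v):\Phi_i(u)=\Phi_j(v)\}$ is definable. For integers $k,n\ge1$, a set is *$(k,n)$-tame* if it equals $\Phi_m(A)$ with $m\le n$ and $A$ definable, $\operatorname{cx}(A)\le n$ and $\dim A\le k$.

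**Example 2.4.**

1. In $\mathbb R^d$, take every $\Phi_j$ to be the identity. Tame sets are then the definable sets. With $\exp$ as a primitive, they include the range of every finite network built from arithmetic, ReLU, sigmoid, softmax and normalization layers. One can take $k$ to be the latent dimension.
2. For point configurations modulo rigid motions, with the quotient metric, take every $\Phi_j$ to be the quotient map.
3. In $L^2([0,1]^q)$, let $\Phi_j(u)$ be the function computed by the $j$-th architecture with weights $u$ and continuous definable activations. Equality of two such functions is a first-order condition on the weights. Tame sets include the sets of functions produced by a definable hypernetwork.

### 2.2 Generatability

A *randomized generator* maps a random seed and examples $x_1,\dots,x_t$ to a point $y_t$, measurably in the seed. Put $S_t=\{x_1,\dots,x_t\}$. Round $t$ is *successful* for the target $K$ if $y_t\in K\setminus B(S_t,\varepsilon_g)$.

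A sequence in $K$ is an *$\varepsilon_a$-cover* if $K\subseteq B(\{x_i:i\ge1\},\varepsilon_a)$. It is *$\varepsilon_a$-novel* if $\rho(x_i,x_j)>\varepsilon_a$ whenever $i\ne j$. Every unbounded subset of $\mathbb R^d$ has a sequence with both properties, obtained by listing a maximal separated subset.

**Definition 2.5 (Generatability from Novel Examples).** A class $\mathcal H$ is *almost surely $(\varepsilon_a,\varepsilon_g)$-generatable from novel examples* if some randomized generator has the following property. For every $K\in\mathcal H$ and every $\varepsilon_a$-novel $\varepsilon_a$-cover of $K$, almost surely all but finitely many rounds are successful.

Removing the randomness and the words "$\varepsilon_a$-novel" gives generation in the limit as defined by Li et al. (2026). Our positive results do not use the covering condition, and all our lower bounds respect it.

## 3 Characterization of Generatability

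Our main theorem identifies both the primitives and the scales that permit generation. Its hypothesis covers any countable collection of continuous functions on Euclidean spaces, since their graphs are closed.

**Theorem 3.1 (Characterization of Generation with Real Parameters).** *Let $\Sigma$ be a countable collection of closed sets, let $d\ge2$, and let $\varepsilon_a,\varepsilon_g>0$. Let $\mathcal H$ consist of all unbounded subsets of $\mathbb R^d$ definable in $\mathbb R_\Sigma$. Then the following are equivalent.*

1. *$\mathcal H$ is almost surely $(\varepsilon_a,\varepsilon_g)$-generatable from novel examples.*
2. *$\mathbb R_\Sigma$ is o-minimal and $\varepsilon_g\le\varepsilon_a/2$.*

Necessity follows from Theorems 4.1 and 4.2, applied in a coordinate plane. Sufficiency follows from the next theorem. It involves no fixed scale, so it also applies to bounded targets.

**Theorem 3.2 (A Universal Generator).** *Let $\mathcal X$ have a tame parametrization. There are constants $C_n$ and a randomized generator such that the following hold for every $(k,n)$-tame set $K$, every sequence of distinct points of $K$, and every $t\ge2$.*

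1. *(Novelty) For an index $I$ drawn uniformly from $\{1,\dots,2^{\lfloor\log_2t\rfloor}\}$,*
$$\rho(y_t,S_t)=\tfrac12\,\rho\bigl(x_I,S_t\setminus\{x_I\}\bigr).$$
2. *(Validity)* $\ \Pr[\,y_s\notin K\text{ for some }s\ge t\,]\le4kC_n\,t^{-1/k}.$

*The adversary fixes $K$ in advance, but may choose each example after seeing the earlier outputs.*

For $\varepsilon_a$-novel examples, part 1 gives $\rho(y_t,S_t)>\varepsilon_a/2$. Letting $t\to\infty$ in part 2 shows that almost surely only finitely many outputs are invalid. This is the sufficiency in Theorem 3.1.

The generator rests on a deterministic geometric statement. Let $S$ be a finite set. A *link* at $x\in S$ is a compact connected set containing $x$ and at least one other point of $S$. A *link system* assigns a link $L_x$ to each $x\in S$. A set $K$ *breaks* $L_x$ if $L_x\not\subseteq K$, and we write
$$b(K)=|\{x\in S:L_x\not\subseteq K\}|.$$

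**Theorem 3.3 (Universal Interpolation).** *Let $\mathcal X$ have a tame parametrization. There are constants $C_n$ with the following property. Every set $S$ of $t\ge2$ points that lies in some tame set has a link system such that*
$$b(K)\le C_n\,t^{1-1/k}$$
*simultaneously for all $k,n$ and all $(k,n)$-tame sets $K\supseteq S$.*

The proof is in Appendix B.

*Proof of Theorem 3.2.* At round $2^j$, $j\ge1$, take the link system of $S_{2^j}$ from Theorem 3.3. Draw $I$ uniformly from $\{1,\dots,2^j\}$ with fresh random bits. Keep $x=x_I$ and $L=L_x$ throughout the block of rounds $2^j\le t<2^{j+1}$. In round 1, and on inputs not covered by the theorem, the output is arbitrary.

At round $t$ of the block, let $\delta=\rho(x,S_t\setminus\{x\})$. On the connected set $L$, the function $\rho(x,\cdot)$ takes the value $0$ and a value at least $\delta$. Output a point $y_t\in L$ with $\rho(x,y_t)=\delta/2$. By the triangle inequality, every other example is at least $\delta/2$ from $y_t$. This proves part 1.

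The block contains an invalid output only if $K$ breaks $L$. Given the history before $I$ is drawn, this has probability at most $C_n2^{-j/k}$. A block containing a round $s\ge t$ has $2^j>t/2$. Since $1-2^{-1/k}\ge1/(2k)$, the sum over these blocks is at most
$$\frac{C_n(t/2)^{-1/k}}{1-2^{-1/k}}\le4kC_nt^{-1/k}.\qquad\square$$

Using all the links gives a whole synthetic dataset. Every definable test of bounded complexity treats it almost as it treats the original, even if the parameters of the test are chosen afterwards.

**Corollary 3.4 (Novel, Valid and Representative Data).** *Let $\mathbb R_\Sigma$ be o-minimal. For every set $S\subseteq\mathbb R^d$ of $t\ge2$ points there are points $(y_x)_{x\in S}$ with $\rho(y_x,S)=\frac12\rho(x,S\setminus\{x\})$ such that:*

1. *every definable $K\supseteq S$ of dimension at most $k$, $k\ge1$, contains $y_x$ for all but $O(t^{1-1/k})$ points $x$;*
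2. *every definable $A\subseteq\mathbb R^d$ satisfies $\mathbf 1_A(y_x)=\mathbf 1_A(x)$ for all but $O(t^{1-1/d})$ points $x$.*

*For fixed $\Sigma$ and $d$, the constants depend only on $\operatorname{cx}(K)$ and $\operatorname{cx}(A)$, respectively.*

**Remark 3.1.** There is also a guarantee at a prescribed scale for samples that are not separated. Suppose $S$ meets $m\ge2$ connected components of $B(S,\varepsilon_g)$. Apply Theorem 3.3 to one example from each component. Every link then leaves $B(S,\varepsilon_g)$. A random link therefore supplies a point more than $\varepsilon_g$ from $S$ that is valid with probability at least $1-C_nm^{-1/k}$.

## 4 Properties of Generatability

This section shows that each feature of Theorem 3.2 is forced. The constructions are in Appendix C.

### 4.1 Generatability Has a Threshold at One Half

One real parameter is enough to defeat any better guarantee. For $w>0$, let $\mathcal H_w$ be the class of half-strips
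$$\{(u,v)\in\mathbb R^2:u\ge1,\ |v-\theta u|\le w\},\qquad|\theta|\le w.$$

**Theorem 4.1 (Optimality of the Ratio).** *For all $\varepsilon_a,\varepsilon_g>0$ there is $w>0$ with the following property. For every randomized generator, some $K\in\mathcal H_w$ has an $\varepsilon_a$-cover on which the generator almost surely fails infinitely often. If $\varepsilon_g>\varepsilon_a/2$, the cover can be taken $\varepsilon_a$-novel.*

The first assertion shows that the novelty of the examples cannot be dropped at any pair of scales. The second shows that the ratio $1/2$ is optimal even for convex polyhedra.

### 4.2 Generatability Requires O-minimality

**Theorem 4.2 (Failure at Every Ratio).** *Suppose $\Sigma$ consists of closed sets and $\mathbb R_\Sigma$ is not o-minimal. For all $\varepsilon_a,\varepsilon_g>0$, some uniform class of closed unbounded subsets of $\mathbb R^2$ is not almost surely $(\varepsilon_a,\varepsilon_g)$-generatable from novel examples.*

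This applies, for example, when $\sin$ on the whole line is a primitive. The hard class consists of strips intersected with one fixed set, so it has finite VC dimension. Hence finite VC dimension cannot replace o-minimality in Theorem 3.2.

### 4.3 Generatability Requires Randomness

**Theorem 4.3 (Failure of Deterministic Generators).** *Let $\varepsilon_a>0$. For every deterministic generator, there are a closed unbounded semialgebraic set $K\subseteq\mathbb R^2$ and an $\varepsilon_a$-novel $\varepsilon_a$-cover of $K$ such that $y_t\notin K\setminus S_t$ for infinitely many $t$.*

Thus deterministic generators fail even if novelty is weakened to distinctness. For countable classes, by contrast, randomness is not needed.

### 4.4 The Error Rate Is Determined by Dimension

**Theorem 4.4 (Optimality of the Rate).** *For each $k\ge1$ there is a uniform class of unbounded semialgebraic subsets of $\mathbb R^k$ with the following property. For all $\varepsilon_a,\varepsilon_g>0$, every randomized generator and every $t\ge1$, some target has an $\varepsilon_a$-novel $\varepsilon_a$-cover on which*
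$$\Pr[\text{some round }s\ge t\text{ is unsuccessful}]\ge\frac{t^{-1/k}}{2k}.$$

## 5 Discussion

For continuous data, o-minimality plays the role that countability plays for strings. It suffices to generate exactly valid points from positive examples, at half the scale on which those examples are new. Li et al. (2026) motivated their two scales by reports that generated samples can lie closer to the training set than held-out samples do (Jiralerspong et al., 2023). For worst-case data, Theorem 3.1 shows that such a gap is unavoidable and determines its size. We do not claim that the factor $1/2$ is optimal for independent samples.

The results are information-theoretic. We do not estimate $C_n$ or give an efficient algorithm, and the generator reads exact examples. As in Li et al. (2026), novelty is measured against the examples and not against earlier outputs. Efficient constructions, and the error rate when outputs must also be far from one another, remain open.

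## Appendix A. Summary of Results on O-minimal Structures

In Appendices A and B, $\mathbb R_\Sigma$ is o-minimal. A finite union of uniform collections is uniform. So is the result of applying a fixed first-order construction to members of uniform collections and arbitrary real parameters. We also use the following facts from van den Dries (1998).

**Fact A.1 (Cell Decomposition; Chapter 3).** For each uniform collection of subsets of $\mathbb R^d$, every member is a disjoint union of boundedly many sets $\varphi((0,1)^j)$, $0\le j\le d$, where $\varphi$ is a definable homeomorphism onto its image. For each $j$, the graphs of these maps can be chosen from one uniform collection.

This form follows by decomposing the total space of the family into cells. A nonempty fiber of a cell is a cell, and its boundary functions identify it with an open cube, one coordinate at a time.

**Fact A.2 (Dimension; Chapter 4).** If $A$ is nonempty and definable, then $\dim(\overline A\setminus A)<\dim A$. If there is a definable injection $A\to A'$, then $\dim A\le\dim A'$.

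**Fact A.3 (VC Property; Chapter 5).** For uniform collections $\mathcal L$ and $\mathcal F$ there is $v\ge1$ with the following property. For all $m\ge2$ and $L_1,\dots,L_m\in\mathcal L$, the vector $(\mathbf 1\{L_i\subseteq K\})_{i\le m}$ takes at most $m^v$ values as $K$ ranges over $\mathcal F$.

Here we use that containment is a definable relation between the parameters of $L$ and $K$.

**Fact A.4 (Definable Choice; Chapter 6).** A definable family of nonempty sets has a definable choice function. A definable equivalence relation has a definable set of representatives.

For each definable $A\subseteq\mathbb R^d$, fix the decomposition that Fact A.1 gives for the collection $\mathcal F_{\operatorname{cx}(A)}$. Call its parts the *pieces* of $A$. Each piece $Z$ comes with its map $\varphi$. Its *center* is $\varphi(\frac12,\dots,\frac12)$. The *radial path* from $p\in Z$ is the image under $\varphi$ of the segment from $\varphi^{-1}(p)$ to $(\frac12,\dots,\frac12)$. When $A$ ranges over a uniform collection, only finitely many values of $\operatorname{cx}(A)$ occur. Hence the number of pieces is bounded, and the pieces and their maps form uniform collections.

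**Lemma A.5 (Compact Subsets).** *For every $n$ there is $n'$ such that, for $K\in\mathcal F_n$ and finite $S\subseteq K$, some compact $K'\in\mathcal F_{n'}$ satisfies $S\subseteq K'\subseteq K$.*

*Proof.* Replace each piece $\varphi((0,1)^j)$ of $K$ by $\varphi([\delta,1-\delta]^j)$. The resulting compact sets form a uniform collection as $K$ and $\delta$ vary, and they contain $S$ when $\delta>0$ is small. $\square$

## Appendix B. Proofs in Section 3

We first prove Theorem 3.3 for definable subsets of a fixed $\mathbb R^d$. The passage to general metric spaces is in B.4.

### B.1 The Sliding Walk

For a piece $Z$ and a closed definable set $K$, put
$$\partial_ZK=Z\cap K\cap\overline{Z\setminus K}.$$
This set lies in $\overline{Z\setminus K}\setminus(Z\setminus K)$. By Fact A.2, it is empty or has dimension less than $\dim Z$.

Fix a compact definable set $K_0$ of dimension at most $k$. Let $\mathcal K$ be a finite, linearly ordered collection of closed definable sets. Given $R\subseteq\mathcal K$ and a point $x\in K_0$ belonging to every member of $R$, define a walk as follows. Start with $p_0=x$, and let $Z_0$ be the piece of $K_0$ containing $x$. At step $j\ge0$, let $\pi:[0,1]\to Z_j$ be the radial path from $p_j$.

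- If $\pi$ stays in every member of $R$, follow it to the center of $Z_j$ and stop. This center is the *sink* of the walk.
- Otherwise, among the sets $K\in R$ that $\pi$ leaves, let $K_{j+1}$ have the least exit time $\tau=\inf\{s:\pi(s)\notin K\}$. Break ties by the order on $\mathcal K$. Call $K_{j+1}$ a *blocker*. Follow $\pi$ to $p_{j+1}=\pi(\tau)$, and let $Z_{j+1}$ be the piece of $\partial_{Z_j}K_{j+1}$ containing $p_{j+1}$.

The members of $R$ are closed and contain $p_j$, so they all contain $\pi([0,\tau])$. Also, $\pi(\tau)$ is a limit of points of $Z_j\setminus K_{j+1}$. Thus $p_{j+1}\in\partial_{Z_j}K_{j+1}$, and the step is well defined. The dimensions of the pieces strictly decrease, so the walk stops.

Let $W(x,R)$ be the set of points visited. It has three properties.

- **(W1)** It is compact and connected, contains $x$ and the sink, and lies in $K_0$ and in every member of $R$.
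- **(W2)** There are at most $k$ blockers. They are distinct, because all later pieces lie inside each earlier blocker.
- **(W3)** If $K\in R$ is not a blocker, then $W(x,R\setminus\{K\})=W(x,R)$, because deleting $K$ changes no step.

**Lemma B.1 (Uniform Bounds).** *There are nondecreasing sequences $M_n,v_n\ge1$ such that the following hold whenever $K_0$ and all members of $\mathcal K$ lie in $\mathcal F_n$.*

1. *For a given $K_0$, each sequence of blockers is compatible with at most $M_n$ sinks. Moreover, $K_0$ has at most $M_n$ pieces.*
2. *Fact A.3 holds with exponent $v_n$ for $\mathcal F=\mathcal F_n$ and the collection $\mathcal L$ of all segments and all unions of two such walks.*
3. *For $K\in\mathcal F_n$, the sets $Z\setminus K$, over all pieces $Z$ of $K_0$, have at most $M_n$ connected components in total.*

*Proof.* The possible pieces $Z_0$ form a uniform collection. If the possible $Z_j$ do, then so do the sets $\partial_{Z_j}K$ with $K\in\mathcal F_n$ closed. These sets therefore have boundedly many pieces, and their pieces and maps are again uniform. Induction over at most $d$ steps bounds the number of chains $Z_0,\dots,Z_j$ with given blockers. The last piece determines the sink, which proves part 1.

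A walk is a union of at most $d+1$ images of segments under these maps. Hence $\mathcal L$ is uniform, which gives part 2. Part 3 follows from Fact A.1, since the sets $Z\setminus K$ are uniform and pieces are connected. $\square$

### B.2 Links Relative to a Given Set

**Lemma B.2.** *Let $S$ have $t\ge2$ points. Let $K_0\supseteq S$ be compact and definable with $\dim K_0\le k$, where $1\le k\le d$, and let $N\ge\operatorname{cx}(K_0)$. Write $M(K)=M_{\max\{\operatorname{cx}(K_0),\operatorname{cx}(K)\}}$. There is a link system such that every closed $K\in\mathcal F_N$ containing $S$ satisfies*
$$b(K)\le136\,d\,M(K)\,t^{1-1/k}+\mathbf 1\{k\ge2\}\cdot12v_N\ln(2t).\tag{1}$$

*Proof.* Suppose first that $k=1$. The pieces of $K_0$ are points and open arcs. If $x$ is the only sample point in its piece, join it by a segment to any other sample point. There are at most $M(K_0)$ such $x$. Otherwise, join $x$ along its piece $Z$ to an adjacent sample point. Each subarc is used at most twice. A component of $Z\setminus K$ contains no sample point, so it meets at most one of these subarcs. Lemma B.1 gives $b(K)\le3M(K)$.

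Now let $k\ge2$. In Steps 1–3 we prove (1) for a fixed finite nonempty collection $\mathcal K\subseteq\mathcal F_N$ of closed sets containing $S$. The *candidate links* at $x$ are the following, for $x'\in S\setminus\{x\}$:

- the segment $[x,x']$;
- the union $W(x,R)\cup W(x',R)$, for each $R\subseteq\mathcal K$ such that the two walks have the same sink.

There are finitely many candidates, and all lie in the convex hull of $K_0$.

**Step 1: Random walks are cheap and have few sinks.** Let $\nu$ be a probability vector on $\mathcal K$, and define
$$\operatorname{cost}(L)=\sum_{K\in\mathcal K}\frac{\nu(K)}{M(K)}\,\mathbf 1\{L\not\subseteq K\}.$$
The cost is subadditive under unions and is at most $1/M(K_0)$.

Fix $r\ge1$ and put $\lambda(K)=r\nu(K)/M(K)$. Form $R$ by including each $K$ independently with probability $\lambda(K)/(1+\lambda(K))$. If $K\notin R_0$, then $\Pr[R=R_0\cup\{K\}]=\lambda(K)\Pr[R=R_0]$. By (W1) and (W3), for each $x\in S$,
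$$\begin{aligned}
\lambda(K)\Pr[W(x,R)\not\subseteq K]
&=\lambda(K)\Pr[K\notin R,\ W(x,R)\not\subseteq K]\\
&=\Pr[K\in R,\ W(x,R\setminus\{K\})\not\subseteq K]\\
&\le\Pr[K\text{ is a blocker of the walk from }x].
\end{aligned}$$
Summing over $K$ and using (W2) gives
$$\mathbb E\operatorname{cost}(W(x,R))\le k/r.\tag{2}$$

A sequence of distinct sets $K_1,\dots,K_j$, $j\ge1$, lies in $R$ with probability at most $\prod_i\lambda(K_i)$. By Lemma B.1, it accounts for at most $\max_iM(K_i)\le\prod_iM(K_i)$ sinks. The empty sequence accounts for at most $M(K_0)$. Since $\sum_K\lambda(K)M(K)=r$,
$$\mathbb E[\text{number of distinct sinks of points of }S]\le M(K_0)+\sum_{j=1}^kr^j\le M(K_0)+kr^k.\tag{3}$$

**Step 2: Most points have a cheap link.** Let $c(x)$ be the least cost of a candidate link at $x$. For $0<\beta\le1$, put $T_\beta=\{x\in S:c(x)>\beta\}$ and apply Step 1 with $r=4k/\beta$.

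Call $x\in T_\beta$ *good* if $\operatorname{cost}(W(x,R))\le\beta/2$. By (2) and Markov's inequality, each $x\in T_\beta$ is good with probability at least $1/2$. Two good points cannot share a sink, since their walks would form a candidate link of cost at most $\beta$. Therefore (3) and $2k\le2^k$ give
$$|T_\beta|\le2M(K_0)+2k(4k/\beta)^k\le2M(K_0)+(8k/\beta)^k.$$
Integrating,
$$\begin{aligned}
\sum_{x\in S}c(x)=\int_0^{1/M(K_0)}|T_\beta|\,d\beta
&\le2+\int_0^\infty\min\{t,(8k/\beta)^k\}\,d\beta\\
&=2+\frac{8k^2}{k-1}\,t^{1-1/k}\le17k\,t^{1-1/k}.
\end{aligned}$$
So for every $\nu$, some system of candidate links has $\sum_K\nu(K)b(K)/M(K)\le17kt^{1-1/k}$. By the minimax theorem for finite games, there is a random system of candidate links with
$$\mathbb E\,b(K)\le\mu_K:=17k\,M(K)\,t^{1-1/k}\qquad\text{for all }K\in\mathcal K.\tag{4}$$

**Step 3: Rounding.** Inequality (4) depends only on the marginal laws of the links, so we may take the links independent. Put $\Lambda=12v_N\ln(2t)$. We claim that some outcome satisfies $b(K)\le\max\{8\mu_K,\Lambda\}$ for all $K\in\mathcal K$. This implies (1) on $\mathcal K$. We use the symmetrization of Vapnik and Chervonenkis (1971).

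Suppose the claim fails. Draw two independent systems, with counts $b$ and $b'$. Choose a set $K$ for which the first system violates the claim. By Markov's inequality, $b'(K)\le2\mu_K$ with conditional probability at least $1/2$. Hence the event
$$E=\{\text{some }K\in\mathcal K\text{ has }b(K)>\Lambda\text{ and }b(K)>4b'(K)\}$$
has probability at least $1/2$.

Now swap the two links at each $x$ independently with probability $1/2$. This preserves the joint law. Condition on the $2t$ links before swapping. By Lemma B.1, the sets $K$ induce at most $(2t)^{v_N}$ containment patterns on them. For a fixed pattern, $m=b+b'$ is unchanged by the swaps, and $b-b'$ is a sum of at most $m$ independent uniform signs. The pattern can witness $E$ only if $m>\Lambda$ and $b-b'>3m/5$. By Hoeffding's inequality, this has probability at most
$$e^{-9m/50}\le e^{-\Lambda/6}=(2t)^{-2v_N}.$$
Thus $\Pr[E]\le(2t)^{-v_N}\le1/4$, a contradiction.

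**Step 4: All targets at once.** The nonempty compact connected subsets of a compact metric space form a compact space under the Hausdorff metric (Nadler, 1992, Chapter IV). Apply this to the convex hull of $K_0$. Containing $x$ and meeting $S\setminus\{x\}$ are closed conditions, so the link systems inside this hull form a compact space.

For closed $K$, the condition $L\subseteq K$ is closed. The systems satisfying (1) for $K$ are those in which sufficiently many of the $t$ links lie in $K$, so they form a closed subset. By Step 3, any finitely many of these closed subsets intersect. By compactness, they all intersect. $\square$

### B.3 Adapting to Unknown Dimension and Complexity

*Proof of Theorem 3.3 for definable subsets of $\mathbb R^d$.* By Lemma A.5, it suffices to bound $b(K)$ for compact $K$. Indeed, passing to a subset can only increase $b$ and cannot increase the dimension.

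Let $N(t)$ be the largest $N\le t$ such that
$$136\,d\,M_N\le t^{1/d^2}\qquad\text{and}\qquad12v_N\ln(2t)\le\sqrt t.$$
If there is none, put $N(t)=0$ and $\mathcal F_0=\emptyset$. Then $N(t)\to\infty$.

Among the compact members of $\mathcal F_{N(t)}$ containing $S$, choose $K_0$ to minimize $k_0=\max\{1,\dim K_0\}$. Subject to this, minimize its complexity. Use the link system of Lemma B.2 for $K_0$, $k_0$ and $N(t)$. If no such $K_0$ exists, use any link system.

Let $K\supseteq S$ be compact with $\operatorname{cx}(K)\le n$. We may assume $k=\max\{1,\dim K\}$. If $n>N(t)$, then $t$ is bounded in terms of $n$, and $b(K)\le t$ suffices. Otherwise $K$ was eligible as $K_0$, so $K_0$ exists and $k_0\le k$.

*Case 1: $k_0=k$.* Then $\operatorname{cx}(K_0)\le n$, so $M(K)\le M_n$. The second term of (1) vanishes if $k=1$, and is at most $\sqrt t\le t^{1-1/k}$ otherwise. Hence $b(K)\le(136dM_n+1)t^{1-1/k}$.

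*Case 2: $k_0<k$.* Then $k\ge2$ and $1/k_0-1/k\ge1/d^2$. By (1) and the choice of $N(t)$,
$$b(K)\le t^{1/d^2}t^{1-1/k_0}+\sqrt t\le2t^{1-1/k}.\qquad\square$$

### B.4 General Metric Spaces and Corollary 3.4

*Proof of Theorem 3.3.* By Fact A.4, there is a definable $D_j\subseteq\mathbb R^{p_j}$ that $\Phi_j$ maps bijectively onto its image. Given $S$, take the least $j$ such that this image contains $S$, and lift $S$ to $\widetilde S\subseteq D_j$. Take the Euclidean link system of $\widetilde S$ from B.3 and map it forward by $\Phi_j$. By continuity, the result is a link system of $S$.

Let $K=\Phi_m(A)\supseteq S$ be $(k,n)$-tame. Then $j\le m\le n$, and
$$\widetilde K=\{u\in D_j:\Phi_j(u)=\Phi_m(v)\text{ for some }v\in A\}$$
is definable and contains $\widetilde S$. Its complexity is bounded in terms of $n$, since there are finitely many pairs $(j,m)$ and $A$ lies in a uniform collection. Choosing $v$ definably gives an injection $\widetilde K\to A$, so $\dim\widetilde K\le k$. A lifted link contained in $\widetilde K$ maps into $K$. The bound follows by taking the largest of the finitely many Euclidean constants involved. $\square$

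*Proof of Corollary 3.4.* Choose $y_x\in L_x$ as in the proof of Theorem 3.2. Part 1 is Theorem 3.3. For part 2, Lemma A.5 gives compact sets $A'\subseteq A$ and $A''\subseteq\mathbb R^d\setminus A$ whose union contains $S$ and has complexity bounded in terms of $\operatorname{cx}(A)$. This union contains all but $O(t^{1-1/d})$ links. Each link it contains is connected, and so lies entirely in $A'$ or entirely in $A''$. $\square$

## Appendix C. Constructing Examples in Section 4

### C.1 A Lemma on Strips

The idea is to leave no new point behind the latest example, and to make any valid point beyond it reveal an unseen bit of the slope.

**Lemma C.1.** *Let $D\subseteq[1,\infty)$ contain a sequence $a_1<a_2<\cdots$ tending to infinity. Suppose that $0\le\gamma<\min\{\varepsilon_a,\varepsilon_g\}$ and $\eta>0$ satisfy, for every $n$,*
$$u\in D,\ u<a_n+\eta\quad\Longrightarrow\quad\min_{i\le n}|u-a_i|\le\gamma.\tag{5}$$
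*Choose $w>0$ with $\gamma+w(\gamma+2)\le\min\{\varepsilon_a,\varepsilon_g\}$, and put*
$$K_\theta=\{(u,v):u\in D,\ |v-\theta u|\le w\},\qquad|\theta|\le w.$$
*For every randomized generator, some $K_\theta$ has an $\varepsilon_a$-cover with first coordinates $a_1,a_2,\dots$ on which the generator almost surely fails infinitely often.*

*Proof.* Choose $0=n_0<n_1<n_2<\cdots$ so that the numbers
$$r_j=\frac w{a_{n_j}},\qquad r_j'=\frac w{a_{n_j}+\eta}\qquad(j\ge1)$$
satisfy $r_{j+1}<(r_j-r_j')/2$. Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs, independent of the generator's seed. Define
$$c_1=0,\qquad c_{j+1}=c_j+\sigma_j(r_j+r_j')/2.$$
The intervals $[c_j-r_j,c_j+r_j]$ are nested and shrink to a point $\theta$. It satisfies $|\theta|\le w$ and
$$r_j'<\sigma_j(\theta-c_j)\le r_j.\tag{6}$$

Present $x_n=(a_n,c_ja_n)$ for $n_{j-1}<n\le n_j$. By (6), these points lie in $K_\theta$. Two points of $K_\theta$ whose first coordinates differ by at most $\gamma$ are at distance at most $\gamma+w\gamma+2w$. By (5), the sequence is therefore an $\varepsilon_a$-cover.

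For the same reason, a successful output $(u,v)$ in round $n_j$ must have $u\ge a_{n_j}+\eta$. Then $|v/u-\theta|\le r_j'$, and (6) shows that $v-c_ju$ has sign $\sigma_j$. But this output and $c_j$ are determined by the seed and $\sigma_1,\dots,\sigma_{j-1}$. Given these, the signs agree with probability at most $1/2$. So for each $J$, the probability that they agree for all $j\ge J$ is zero.

By Fubini's theorem, there is a fixed sign sequence for which they almost surely disagree infinitely often. It gives the required target and cover. $\square$

### C.2 Proof of Theorem 4.1

Choose $0<s<2\min\{\varepsilon_a,\varepsilon_g\}$. Apply Lemma C.1 with $D=[1,\infty)$, $a_n=1+(n-1)s$ and $\gamma=\eta=s/2$. If $\varepsilon_g>\varepsilon_a/2$, we can choose $s>\varepsilon_a$, and the cover is then $\varepsilon_a$-novel. $\square$

### C.3 Proof of Theorem 4.2

We use a theorem of Miller and Speissegger (1999). Suppose that, in an expansion of the real field, every definable open subset of $\mathbb R$ has finitely many connected components. Then the structure generated by its definable open sets, in all dimensions, is o-minimal.

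Our primitives and the graphs of $+$ and $\cdot$ are closed, so the latter structure has the same definable sets as $\mathbb R_\Sigma$. Since $\mathbb R_\Sigma$ is not o-minimal, it defines an open set $U\subseteq\mathbb R$ with infinitely many components.

We turn these components into a closed discrete set, by a standard device (compare Hieronymi, 2011). The set
$$D_0=\Bigl\{|p|+|q|+\frac1{q-p}:(p,q)\text{ is a bounded component of }U\Bigr\}$$
is definable and lies in $[2,\infty)$. Components with value at most $T$ are disjoint subintervals of $[-T,T]$ of length at least $1/T$, so there are finitely many. Hence $D_0=\{u_1<u_2<\cdots\}$ with $u_n\to\infty$. Put
$$g_n=\max\Bigl(\{1\}\cup\Bigl\{\frac{2\varepsilon_a}{u_i-u_{i-1}}:2\le i\le n\Bigr\}\Bigr),\qquad a_n=g_nu_n.$$
The predecessor map on $D_0$ is definable. So is the map $u_n\mapsto g_n$, and therefore so is $D=\{a_n:n\ge1\}$. Since $g_n$ is nondecreasing,
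$$a_n-a_{n-1}\ge g_n(u_n-u_{n-1})\ge2\varepsilon_a.$$
Apply Lemma C.1 with $\gamma=0$ and $\eta=\varepsilon_a$. The sets $K_\theta$ form a uniform class of closed unbounded sets, and the cover is $\varepsilon_a$-novel. $\square$

### C.4 Proof of Theorem 4.3

Let $(u,v)$ denote the point $(3\varepsilon_au/2,\ \varepsilon_av/8)$ of the plane, and put $Q=[3,\infty)\times[0,2]$. Every sequence $p_n=(n,v_n)\in Q$, $n\ge3$, is $\varepsilon_a$-novel. It also comes within $3\varepsilon_a/4+\varepsilon_a/4=\varepsilon_a$ of each point of $Q$. So it is an $\varepsilon_a$-cover of every subset of $Q$ containing it.

For $\theta\in(0,1)$ and $p=(u,v)\in Q$, define
$$K_\theta=\{(u,v)\in Q:|v-\theta|\ge u^{-3}\},\qquad J(p)=[v-u^{-3},\,v+u^{-3}].$$
The set $K_\theta$ is closed, unbounded and semialgebraic. It omits $p$ exactly when $\theta\in\operatorname{int}J(p)$.

Suppose that a deterministic generator satisfies $y_t\in K\setminus S_t$ eventually, on every target and sequence allowed in the theorem. We construct a sequence in stages. We maintain examples $p_3,\dots,p_m$ and a nonempty open interval $I\subseteq(0,1)$ disjoint from all their intervals $J(p_n)$. Initially $m=2$ and $I=(0,1)$.

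At each stage, choose $c\in I$ and consider the continuation $p_n=(n,c+1/n)$ for $n>m$. Choose an integer $N>m$ such that $J((u,c+1/u))\subseteq I$ for every real $u\ge N$. The continued sequence is a novel cover of the closed unbounded semialgebraic set
$$\{p_3,\dots,p_N\}\cup\{(u,c+1/u):u\ge N\}.$$
So after seeing $p_3,\dots,p_{m'}$ for some $m'\ge N$, the generator outputs an unobserved point $z=(u,c+1/u)$ with $u\ge N$. Commit to the examples through $p_{m'}$.

The intervals $J(p_n)$, $m<n\le m'$, are pairwise disjoint, because $1/(n(n+1))>2/n^3$ for $n\ge3$. Both endpoints $c+1/u\pm u^{-3}$ strictly decrease on $u\ge3$. Since $z\ne p_n$, none of these intervals contains $\operatorname{int}J(z)$. By connectedness, their union does not contain it either.

We can therefore choose a nonempty open interval $I'$ with
$$\overline{I'}\subseteq\operatorname{int}J(z)\setminus\bigcup_{m<n\le m'}J(p_n).$$
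As $J(z)\subseteq I$, the pair $(m',I')$ satisfies the invariant, and we start the next stage.

The nested closed intervals have a common point $\theta$. Every example lies in $K_\theta$, while the output $z$ at the end of every stage lies outside it. This is a contradiction. $\square$

### C.5 Proof of Theorem 4.4

Take $2\varepsilon_a$ as the unit of length. Put $m=\lfloor t^{1/k}\rfloor+1$, so that $m^k\ge t$ and $2\le m\le2t^{1/k}$. The first $m^k$ examples are the points of the grid $\{1,\dots,m\}^k$.

Choose the target at random. From the cube $[1,m]^k$, delete a uniformly chosen one of the $k(m-1)$ open slabs $\{z:j<z_i<j+1\}$, where $1\le i\le k$ and $1\le j<m$. Then add one of two fixed disjoint closed rays outside the cube, chosen by a fair coin. Over all $m$ and $\varepsilon_a$, these sets form a uniform semialgebraic class. Each contains its grid, which extends to an $\varepsilon_a$-novel $\varepsilon_a$-cover.

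The output in round $m^k$ is independent of the target. If it is a grid point, it is not novel. Any other point of the cube lies in a slab, and is invalid with probability at least $1/(k(m-1))$. A point outside the cube is invalid with probability at least $1/2$. Hence the round fails with probability at least $1/(km)\ge t^{-1/k}/(2k)$. By averaging, the same bound holds for some fixed target. $\square$
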